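# The Burden of Finding Out: The Exact Cost of Learning Whom to Contact Under Burden Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

A router can learn who welcomes machine-initiated contact only by contacting people who do not. We determine how much unwanted contact this takes when groups must bear equal per-capita burden. A fraction $q$ of a large pool is contacted in each of $T$ rounds, and we find the least possible excess burden, with its leading constant, as a function of the budget. There are two phases. At moderate budgets the cost per person is an explicit multiple of $\log^2T-4\log^2(1/q)$. Below a critical budget of order $\sqrt{\log T\log\log T/T}$, it becomes optimal to leave part of each group untried. One router attains the bound in both phases while keeping realized burdens within one round's worth of parity at all times. The proofs also give sharp answers for the classical Bayesian Bernoulli bandit with a continuous positive prior density on $[a,b]\subset(0,1)$. With $N=T^\alpha$ arms and $0<\alpha<1/2$, Lai's $\log^2T$ law acquires the factor $1-4\alpha^2$. With infinitely many arms, the optimal regret is asymptotic to $\sqrt{2b(1-b)\,T\log T\log\log T}$.

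## 1 Introduction

An agent that opens conversations helps some of the people it reaches and bothers others. Leshchikova et al. (2026) call this *signed exposure*. They show that threshold routing generally cannot equalize both contact and unwanted contact across groups, and they single out the second goal as *burden parity*. In deployment, each receiver's willingness must be learned from responses, and every negative response is itself a unit of burden.

Their plug-in learner converges to the parity policy. In simulation it incurs 2.3% more regret than an unconstrained learner, and its regret and constraint violation appear to grow like $\sqrt T$. They leave a rate open. Behind that question is a more basic one: how much burden is *unavoidable* when a platform learns whom to contact, who pays for it, and what changes as attention becomes scarce?

We answer it for large pools, in four results. **(i)** The least excess burden has a closed form, exact to leading order (Theorem 1). At a fixed budget it grows like $\log^2T$, with a constant determined by each group's admission threshold and the density of receivers there. **(ii)** Scarcity changes the law twice. It first subtracts a term $4\log^2(1/q)$. Then, at an explicit critical budget, it makes it optimal to search only a panel within each group. **(iii)** The optimum is compatible with parity of *realized* burden at every time, up to one round's worth. Every optimal router shifts contacts away from the groups that are costlier to learn, by an amount we compute (Corollary 3). **(iv)** With one group, the same arguments determine the Bayes regret of the Bernoulli bandit with polynomially many or infinitely many arms (Theorem 5). To our knowledge, these were previously known only up to logarithmic factors when the best arms are noisy.

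For platforms, the results mean that parity carries no universal learning premium: it can make learning much cheaper or much dearer. They also expose a further fairness question. Under severe scarcity, an optimal router with equal group burdens can deny most people even a first contact.

## 2 Related work

**Fair exploration.** Raghavan et al. (2018), Blum and Lykouris (2020), Baek and Farias (2021), and Blanchard and Goyal (2025) study how groups share the cost of exploring common actions or predictors. Here each person must be learned separately, and groups interact through the budget and the parity constraint. Agrawal and Devanur (2014) give square-root bounds for bandits with general convex constraints. Even-Dar et al. (2010) balance cumulative stochastic losses under full feedback.

**Bayes regret.** Lai and Robbins (1985) and Anantharam et al. (1987) determine the regret on a fixed instance. The closest result to ours is that of Lai (1987), who finds the Bayes regret, a constant times $\log^2T$, for a fixed number of arms and one play per round; see also Kaufmann (2018). Lagrangian relaxation (Whittle, 1988) is tight for many arms at a fixed horizon (Brown and Smith, 2020). We let the pool, the horizon and the selectivity vary together.

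**Many arms.** For infinitely many Bernoulli arms with a uniform prior on $[0,1]$, the optimal regret is asymptotic to $\sqrt{2T}$ (Berry et al., 1997; Bonald and Proutière, 2013). There the best arms almost never fail. When they do fail, Wang et al. (2008) and Bayati et al. (2020) obtain the orders $\sqrt T$ and $\min(N,\sqrt T)$ up to logarithms. Theorem 5 identifies the logarithms and the constants.

**Borrowed tools.** Our index is a Kullback–Leibler confidence bound (Lai, 1987; Garivier and Cappé, 2011). Lowering its confidence level when arms are numerous follows Audibert and Bubeck (2009) and Lattimore (2018), though our level differs. The iterated logarithm comes from the mechanism Farrell (1964) found for tests of power one. Moving a slot after each failure is the play-the-winner idea of Zelen (1969).

## 3 Setup

There are $N$ receivers in a fixed number of disjoint groups, of sizes $N_g=\pi_gN$. Each receiver $j$ in group $g$ has a hidden propensity $e_j$, drawn independently from a density $f_g$. We assume $f_g$ is continuous and positive on an interval $[a_g,b_g]\subset(0,1)$ and zero elsewhere.

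In each of $T$ rounds the router contacts a set $\mathcal S_t$ of $m=qN$ distinct receivers and then sees their responses. A contact with $j$ is welcome with probability $e_j$, independently given the propensities. We assume $\pi_g\ge\pi_0>q_0\ge q$ for fixed constants $\pi_0,q_0$.

Let $Q_g(s)$ be the upper $s$-quantile of $f_g$. Contacting the top fraction $s$ of group $g$ imposes per-capita burden $\phi_g(s)=\int_0^s(1-Q_g(u))\,du$. The *parity point* is the unique solution of
$$\phi_g(q_g)=h^*\ \text{ for all }g,\qquad \sum_g\pi_gq_g=q .$$
It has $q_g\asymp q$ and $q_g\le q_0/\pi_0<1$. Its thresholds are $\tau_g=Q_g(q_g)$.

Let $H_g$ be the realized number of unwanted contacts per member of $g$ over all rounds. Let $\bar n_g$ be the expected number of contacts per member. The *excess burden* of a router is
$$\mathcal R=\mathbb E\max_gH_g-Th^* .$$
Because the budget is fixed, a router with equal burdens loses exactly $\mathcal R$ welcome contacts per person, in expectation, relative to the parity point.

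**Conventions.** Write $L=\log T$. Limits are taken as $T\to\infty$, uniformly in $N$, $m$ and the shares. The parameter $\varepsilon>0$ is fixed and small. Constants $C$ may depend on fixed parameters, including $\varepsilon$, while constants $C_0$ do not depend on $\varepsilon$. We drop the subscript $g$ when discussing one group. The Bernoulli divergence is
$$d(x,y)=\int_x^y\frac{z-x}{z(1-z)}\,dz\ \ge\ 2(x-y)^2,$$
and it is at most $C_0(x-y)^2$ on $[a,b]$.

**Accounting at a price.** If $\mathcal S$ is selected from a set $\mathcal P$ of receivers, then for every $y$,
$$\sum_{j\in\mathcal S}(1-e_j)=(1-y)|\mathcal S|-\sum_{j\in\mathcal P}(e_j-y)_++r(y),\tag{1}$$
where the *misrouting cost* is
$$r(y)=\sum_{j\in\mathcal S}(y-e_j)_++\sum_{j\in\mathcal P\setminus\mathcal S}(e_j-y)_+ .$$
Put $V(s)=T\,\mathbb E(e-Q(s))_+\asymp Ts^2$, so that $T\phi(s)=(1-Q(s))Ts-V(s)$. As $s\to0$,
$$b-Q(s)\sim\frac{s}{f(b)},\qquad \frac{V(s)}T\sim\phi(s)-(1-b)s\sim\frac{s^2}{2f(b)} .\tag{2}$$

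**One integral.** For $\sqrt{L/T}\le s\le1$, put $\ell=\log(Ts^2)$ and define
$$\Lambda(s)=L^2-4\log^2(1/s)=\ell(2L-\ell),\qquad c(y)=\tfrac12f(y)\,y(1-y).$$
Thus $\ell\ge\log L$ and $\Lambda(s)\asymp\ell L$. Changing $s$ by a bounded factor changes $\Lambda(s)$ by a factor $1+o(1)$.

Let $\mu_y$ be the measure on $[T^{-1/2},y-a]$ with density $xf(y-x)/d(y-x,y)$. This density is at most $C_0/x$, and it is uniformly asymptotic to $4c(y)/x$ as $x\to0$. Since $\int_{T^{-1/2}}^1\log(T\min(x,s)^2)\,dx/x=\Lambda(s)/4$, we get
$$\int\log\big(T\min(x,s)^2\big)\,\mu_y(dx)\le(c(y)+o(1))\Lambda(s),\tag{3}$$
with asymptotic equality when $y-a$ is bounded away from zero. Adding $L$ inside the logarithm changes the integral by $O(L)=o(\Lambda(s))$.

## 4 The price of learning and its two phases

Define each group's critical exposure, search depth and panel fraction by
$$\sigma_g=f_g(b_g)\sqrt{\frac{2b_g(1-b_g)L\log L}{T}},\qquad s_g=\max(q_g,\sigma_g),\qquad \rho_g=\frac{q_g}{s_g}.$$
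The critical exposure is the point where the value of searching equals its cost. By (2),
$$V_g(\sigma_g)\sim c_g(b_g)\Lambda(\sigma_g).\tag{4}$$
Finally, set
$$\mathcal C_g=\rho_g(2-\rho_g)\,c_g(\tau_g)\,\Lambda(s_g),\qquad \omega_g=\frac{\pi_g/(1-\tau_g)}{\sum_h\pi_h/(1-\tau_h)},\qquad \mathcal C=\sum_g\omega_g\mathcal C_g .$$

**Theorem 1 (Exact cost of learning under burden parity).**

(i) Every router, even one that knows the densities, has $\mathcal R\ge(1-o(1))\mathcal C$.

(ii) Suppose $N\ge qT$ and $m\ge L^3$. The ledger router of Section 6 has $\mathcal R\le(1+C_0\varepsilon+o(1))\mathcal C$. Hence the least possible excess burden is asymptotic to $\mathcal C$.

(iii) For that router, after every round and for every response sequence, each group's cumulative per-capita burden is within $2q/\pi_g$ of the population's. Under the hypotheses of (ii), the per-round burdens $h_{g,t}=N_g^{-1}\sum_{j\in\mathcal S_t\cap g}(1-e_j)$ also satisfy
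$$\mathbb E\sum_{t\le T}|h_{g,t}-h^*|\le C\big(\mathcal C+T\sqrt{q/N}\big)=O(\sqrt T).$$

The condition $N\ge qT$ says that the pool is larger than the average number of contacts per person. In the experiment of Leshchikova et al., these numbers are 2,499 and 25.

| Budget | Leading term of $\mathcal C_g$ | Search covers |
|---|---|---|
| $q$ fixed | $c_g(\tau_g)\log^2T$ | the whole group |
| $q=T^{-\alpha}$, $0<\alpha<\frac12$ | $c_g(b_g)(1-4\alpha^2)\log^2T$ | the whole group |
| $q\ll\sqrt{L\log L/T}$ | $q_g\sqrt{2b_g(1-b_g)TL\log L}$ | a vanishing fraction |

**The parity premium has no fixed sign.** At a fixed budget,
$$\mathcal C\sim\frac{\sum_g\pi_gf_g(\tau_g)\tau_g}{2\sum_g\pi_g/(1-\tau_g)}\,\log^2T .$$
Suppose the groups have a common support. The unconstrained problem with pooled density $f$ and threshold $\tau_0$ is the one-group case, and it costs $\frac12f(\tau_0)\tau_0(1-\tau_0)\log^2T$. If $\tau_0$ differs from every $\tau_g$, the ratio of these costs can be made arbitrarily large or small. To do so, add a narrow spike to a density at $\tau_g$ or at $\tau_0$, compensating nearby to preserve mass and mean on each side. No threshold moves.

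## 5 Finding the willing forces contact on the unwilling

Fix everything in the system except one receiver's propensity and responses. The total number $n\le T$ of contacts with that receiver is then a stopping time for their response sequence. The lower bound therefore reduces to a statement about one person.

**Lemma 2 (One-receiver inequality).** Fix $A,\eta>0$. Let $\sqrt{L/T}\le s\le1-\eta$ and $\lambda=Q(s)$. For $e\sim f$ and a possibly randomized stopping time $n\le T$, put
$$B=\mathbb E[(\lambda-e)_+n],\qquad M=\mathbb E[(e-\lambda)_+(T-n)].$$
For large $T$, uniformly over such rules, $M\le A\Lambda(s)$ implies
$$B\ge(1-\varepsilon)\Big(1-\frac M{V(s)}\Big)c(\lambda)\Lambda(s).\tag{5}$$
Consequently every rule satisfies
$$B+M\ge\min\{V(s),\,(1-\varepsilon)c(\lambda)\Lambda(s)\}.\tag{6}$$

The absence of an additive error in (5) matters. It lets us sum over a pool of which only a tiny part is ever tried.

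*Proof.* To deduce (6), take $A\ge\max c$. Either $M>A\Lambda(s)$, or (5) bounds $B+M$ below by a convex combination of the two terms in the minimum.

For (5), let subscripts indicate a fixed propensity. Wald's identity and data processing give, for every event $W$ determined by $n$,
$$\mathbb E_x[n]\,d(x,y)\ge\mathbb P_x(W)\Big(\log\frac{\mathbb P_x(W)}{\mathbb P_y(W)}-1\Big).\tag{7}$$
Put $J(x)=\mathbb E_{\lambda-x}[n]\,d(\lambda-x,\lambda)$, so that $B\ge\int J\,d\mu_\lambda$. If $\mathbb E_{\lambda-x}n\ge L^2/x^2$, then $J(x)\ge2L^2$, which exceeds every lower bound used below. So at each $x$ we may assume
$$\mathbb E_{\lambda-x}n<L^2/x^2.\tag{8}$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $\ell/\log L\to\infty$.* Let $x\ge L^2/\sqrt T$ and $u=\min(x,b-\lambda)/L$. We have
$$AL^2\ge M\ge\frac T2\int_{u/2}^uz f(\lambda+z)\,\mathbb P_{\lambda+z}(n\le T/2)\,dz .$$
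So some $y\in[\lambda,\lambda+u]$ satisfies $\mathbb P_y(n\le T/2)\le CL^4/(T\min(x,s)^2)$. By (8), $\mathbb P_{\lambda-x}(n\le T/2)\ge1-2L^{-2}$. Also $d(\lambda-x,y)\le(1+C/L)\,d(\lambda-x,\lambda)$. Hence (7) gives
$$J(x)\ge\log(T\min(x,s)^2)-C\log L .$$
This bound is trivial for $x<L^2/\sqrt T$. By (3), $B\ge(1-o(1))c(\lambda)\Lambda(s)-CL\log L$, and the last term is negligible.

*Case 2: $\ell\le C_1\log L$ for a constant $C_1$.* Put $p=1-M/V(s)=\mathbb E[(e-\lambda)_+n]/V(s)$. The event $\{n\ge1\}$ is independent of $e$, and the claim is trivial if it has probability zero. Conditioning on it scales $B$ and $p$ equally and decreases $M$. So assume $n\ge1$ always. Then $B\ge1/C$, which proves (5) when $p\le L^{-2}$. Assume from now on that $p>L^{-2}$.

Let $S(z)=\mathbb P_\lambda(n>z)$, $\delta=L^{-C_1-4}$ and $n_0=\delta^2/s^2$. Pinsker's inequality, applied to the first $\lfloor z\rfloor$ responses, gives
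$$|\mathbb P_y(n>z)-S(z)|\le C|y-\lambda|\sqrt z .\tag{9}$$
For $y\in[\lambda,b]$ it follows that $\mathbb E_yn\le n_0+T(S(n_0)+C\delta)$. Therefore $S(n_0)\ge p-C\delta=(1-o(1))p$. This yields both $\log(1/S(n_0))\le3\log L$ and $1-S(n_0)\le C\ell L\exp(-\ell)$. Use the first bound when $S(n_0)<1/2$, and $\log(1/S)\le2(1-S)$ otherwise. In either case,
$$\log(1/S(n_0))\le CL(\log L)^2\exp(-\ell).\tag{10}$$

This total loss of survival must be shared among order $L$ time scales. For $x\in[s\delta^{-2},\delta]$, set
$$z_1=\delta^2x^{-2},\qquad z_2=\delta^{-2}x^{-2}\le n_0,\qquad \chi(x)=\log\frac{S(z_1)}{S(z_2)} .$$
Each time lies in $(z_1,z_2]$ for a set of $x$ of $dx/x$-measure at most $2\log(1/\delta)$. So (10) gives
$$\int\chi(x)\,\frac{dx}x\le CL(\log L)^3\exp(-\ell).$$
The whole range of $x$ has measure $(1+o(1))L/2$. By Markov's inequality, $\chi(x)\le(\log L)^4\exp(-\ell)$ outside a set of measure $o(L)$.

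For such $x$, take $W=\{z_1<n\le z_2\}$. Then $\mathbb P_\lambda(W)\le S(z_1)\chi(x)$. By (8) and (9),
$$\mathbb P_{\lambda-x}(W)\ge S(z_1)-C\delta=(1-o(1))S(z_1).$$
Now (7) gives $J(x)\ge(1-o(1))p\ell$. Integrating,
$$B\ge(1-o(1))\,p\ell\cdot4c(\lambda)\cdot\frac L2=(1-o(1))\,p\,c(\lambda)\Lambda(s).\qquad\blacksquare$$

*Proof of Theorem 1(i).* For each group take $s=\max\{q_g,(1-\varepsilon)\sigma_g\}$ and $\lambda_g=Q_g(s)$. Summing (1) over rounds and applying (6) to every member gives
$$\mathbb EH_g\ge(1-\lambda_g)\bar n_g-V_g(s)+\min\{V_g(s),(1-\varepsilon)c_g(\lambda_g)\Lambda(s)\}.$$
We claim that, for large $T$,
$$\mathbb EH_g-Th^*\ge(1-\lambda_g)(\bar n_g-Tq_g)+(1-C_0\varepsilon)\mathcal C_g.\tag{11}$$

If $s>q_g$, then (4) shows that the minimum equals $V_g(s)$. The last term of (11) is then supplied by
$$T[(1-\lambda_g)q_g-\phi_g(q_g)]\sim\frac{T(2sq_g-q_g^2)}{2f_g(b_g)}\sim\rho_g(2-2\varepsilon-\rho_g)\,c_g(b_g)\Lambda(\sigma_g).$$

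If $s=q_g$, it suffices to show that the minimum is at least $(1-C_0\varepsilon)\mathcal C_g$. The ratio $V_g(s)/(c_g(\lambda_g)\Lambda(s))$ is asymptotic to $(s/\sigma_g)^2\ge(1-\varepsilon)^2$ when $s/\sigma_g$ is bounded, and it diverges when $s/\sigma_g$ does. Since $\rho_g(2-\rho_g)\le1$, (11) follows.

Average (11) with weights proportional to $\pi_g/(1-\lambda_g)$. The first terms cancel because $\sum_g\pi_g\bar n_g=qT$. The weights equal $\omega_g+o(1)$, and $\varepsilon$ is arbitrary. $\blacksquare$

**Corollary 3 (Learning cost is paid in exposure).** Every sequence of routers with $\mathcal R\le(1+o(1))\mathcal C$ satisfies
$$\bar n_g-Tq_g=\frac{\mathcal C-\mathcal C_g}{1-\tau_g}+o(\mathcal C).$$

*Proof.* Inequality (11) gives "$\le$" for every group. The left sides, and the main terms on the right, both have $\pi$-weighted sum zero. So each inequality is tight up to $o(\mathcal C)$. $\blacksquare$

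## 6 A ledger router attains the price

**Algorithm (ledger router).** It has three parts.

1. *Panels.* Choose $P_g=\lceil\rho_gN_g\rceil$ members of group $g$ at random, and contact only them.

2. *Quotas.* Fix a sequence of group labels whose first $z$ terms contain $g$ exactly $D_g(z)$ times, with $|D_g(z)-\pi_gz|<1$ for all $z$ and $g$. Such a sequence exists for any shares (Tijdeman, 1980). Deal $m$ slots to groups along this sequence. After each round, withdraw every slot whose contact was unwanted and deal it again, continuing the sequence. Let $k_{g,t}$ be the number of slots that $g$ holds in round $t$.

3. *Selection.* Contact the $k_{g,t}$ panel members with the largest indices. A receiver with $n$ previous contacts and empirical welcome rate $\hat e_n$ has index
$$U(t,n)=\max\{y\in[\hat e_n,1]:\ n\,d(\hat e_n,y)\le\Gamma(t,n)\},$$
$$\Gamma(t,n)=(1+\varepsilon)\log\Big(L+\frac{t}{n+s^{-2}}\Big),$$
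where $s=m/P_g$ and $U(t,0)=1$.

For large $T$ we have $P_g>m$, so the quotas are feasible. The densities are used only to size the panels. When $q\gg\sqrt{L\log L/T}$, every panel is a whole group and the router needs no prior.

The selection rule can be analyzed for a fixed panel and arbitrary quotas. Take $P$ distinct propensities in $[a,b]$ and a reference quota $k$. Let $\theta$ be the $k$th largest propensity, and put $\Delta_j=|e_j-\theta|$. Let $\nu_+(u)$ and $\nu_-(u)$ count the propensities in $[\theta,\theta+u]$ and $[\theta-u,\theta]$.

For $Z\ge1$, call the panel *$Z$-regular* if, for all $u\ge T^{-1/2}$,
$$\nu_\pm(u)\le Z(1+Pu),\qquad\text{and}\qquad \nu_\pm(u)\ge(1+Pu)/Z\ \text{ whenever }\theta\pm u\in[a,b].$$
Let $\Sigma=\sum_{j:e_j\ne\theta}\min(\sqrt T,1/\Delta_j)$, and let $\Sigma_+$ be the part of this sum with $e_j>\theta$.

**Proposition 4 (Selection under moving quotas).** Let the panel be $Z$-regular, with $\sqrt{L/T}\le s\le1$ and $1\le k\le Ps$. For arbitrary random quotas $k_t\in\{0,\dots,P\}$, put $K=P^{-1}\sum_t(k_t-k)^2$. For $T$ large in terms of $a,b,\varepsilon$,
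$$\mathbb E\sum_tr_t(\theta)\le(1+C_0\varepsilon)\!\!\sum_{e_j\le\theta-T^{-1/2}}\!\!\frac{\Delta_j\log(L+T\min(\Delta_j,s)^2)}{d(e_j,\theta)}+CZ^4\big(\Sigma+L^{3/4}\Sigma_++PL+\mathbb EK\big).$$

The proof is in Appendix B.

For a random panel, the leading sum is evaluated by leaving one receiver out. If $e_j<\theta$, then $\theta$ is the $k$th largest of the other propensities. That order statistic is independent of $e_j$, and its distance from $Q(k/P)$ tends to zero in probability as $P\to\infty$. By (3), the sum has expectation at most
$$(1+o(1))\,P\,c(Q(k/P))\,\Lambda(s).\tag{12}$$

*Proof of Theorem 1(ii) and (iii).*

*Step 1: realized parity.* Let $W_{g,t}$ count the unwanted contacts to $g$ in round $t$. Bars denote cumulative sums, and omitting $g$ denotes a sum over groups. By construction,
$$k_{g,t+1}=D_g(m+\bar W_t)-\bar W_{g,t}\in[0,m].\tag{13}$$
Hence $|\bar W_{g,t}-\pi_g\bar W_t|\le m+1\le2m$. This is the first claim of (iii).

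*Step 2: the panels are regular.* Panel sizes and search depths are comparable across groups. In error terms, write $P,s,\ell,\Lambda$ for their common orders, so that $P\asymp m/s$ and $P\Lambda\asymp N\mathcal C$. The hypotheses give
$$P\ge\sqrt T\,L^{3/2}/C,\qquad Tm/P^2\asymp Ts^2/m\le C.\tag{14}$$
When $s\asymp q$, these follow from $N^2\ge mT\ge L^3T$. When $s\asymp\sigma_g$, they follow from $m\ge L^3$.

Partition each support into intervals of length about $T^{-1/2}/4$. By Chernoff's bound, all their counts are within a factor two of their means, except with probability $o(1/T)$. That event contributes $o(P)$ to the expected total misrouting cost. Outside it, each panel is $Z$-regular for a constant $Z$.

Take the reference quota $k_g=\lceil N_gq_g\rceil\le m$. Regularity gives $b_g-\theta_g\le Cs$, so summing over dyadic distances gives $\Sigma\le CPL$ and $\Sigma_+\le CP\ell$. Put $\bar r_g=\mathbb E\sum_tr_{g,t}(\theta_g)$. Proposition 4 and (12) yield
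$$\bar r_g\le(1+C_0\varepsilon+o(1))P_g\,c_g(\tau_g)\Lambda(s_g)+C\,\mathbb EK_g.\tag{15}$$

*Step 3: the quotas contract.* Let $\Phi_g(k)$ be the sum of $1-e_j$ over the best $k$ panel members, and put $y_{g,t}=k_{g,t}-k_g$. Then
$$N_gh_{g,t}=\Phi_g(k_g)+\beta_{g,t}y_{g,t}+r'_{g,t}.\tag{16}$$
Here $\beta_{g,t}\in[1-b_g,1]$ is a secant slope of $\Phi_g$, and $r'_{g,t}=N_gh_{g,t}-\Phi_g(k_{g,t})$. By (1), $0\le r'_{g,t}\le r_{g,t}(\theta_g)$.

Let $\lambda_g=Q_g(s_g)$, and let $k_g'$ count the panel members above $\lambda_g$. The binomial and beta variance formulas give
$$\mathbb E(k'_g-k_g)^2\le Cm,\qquad \mathbb E(\theta_g-\lambda_g)^2\le Cm/P^2.\tag{17}$$
Apply (1) at price $\lambda_g$ to the best $k_g$ members. Their misrouting cost is at most $|k_g'-k_g|$, so $\|\Phi_g(k_g)-P_g\phi_g(s_g)\|_2\le C\sqrt m$. Together with (2), this gives
$$\|\Phi_g(k_g)-N_gh^*\|_2\le C\big(\sqrt m+m\sigma_g\mathbf 1\{\rho_g<1\}\big).\tag{18}$$

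Write $W_{g,t}=N_gh^*+\beta_{g,t}y_{g,t}+\zeta_{g,t}$. The error $\zeta_{g,t}$ is the sum of the quantity in (18), the term $r'_{g,t}$, and response noise of variance at most $m$. By (13),
$$y_{g,t+1}=(1-\beta_{g,t})y_{g,t}+\pi_g\sum_h\beta_{h,t}y_{h,t}+O(1+\|\zeta_t\|_1).$$
The linear map is column-stochastic, and each of its columns dominates $(1-\bar b)\pi$, where $\bar b=\max_gb_g<1$. Since $\sum_gy_{g,t}=O(1)$,
$$\|y_{t+1}\|_1\le\bar b\,\|y_t\|_1+C(1+\|\zeta_t\|_1).\tag{19}$$
Sum squares, using $\|y_1\|_1\le Cm$, (14) and (18). When $\rho_g<1$, the extra term in (18) contributes $Tm^2\sigma_g^2/P\asymp PT\sigma_g^4=o(P)$. We obtain
$$\sum_g\mathbb EK_g\le CP+\frac CP\sum_{g,t}\mathbb E(r'_{g,t})^2.\tag{20}$$

*Step 4: exploration does not destabilize the quotas.* The selected set maximizes the sum of indices, so within each panel
$$r'_t\le\sum_{j\in\mathcal S_t}(U_j-e_j)_++\sum_j(e_j-U_j)_+ .$$
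Let $\kappa=L^{-\varepsilon/4}$ and $\eta=\ell^{-1/3}$. By Lemma 6(a) in Appendix A and Chernoff's bound, at most $2\kappa P_g$ members ever have an index below their propensity. The exceptional probability, $\exp(-\kappa P_g/3)$, is negligible. Outside that event,
$$(r'_t)^2/P_g\le(\eta+2\kappa)r'_t+\#\{j\in\mathcal S_t:U_j\ge e_j+\eta\}.$$
By Lemma 6(b), the last counts sum to at most $CPL/\eta^2=o(P\Lambda)$ in expectation. So (20) becomes
$$\sum_g\mathbb EK_g\le o(1)\sum_g\bar r_g+o(P\Lambda).$$
Combining this with (15) gives $\bar r_g=O(P\Lambda)$, and then $\mathbb EK_g=o(P\Lambda)$.

*Step 5: total burden.* By (1), $r_t(\lambda)-r_t(\theta)=\int_\theta^\lambda(k_t-\#\{j:e_j>z\})\,dz$. Its absolute value is at most $|\lambda-\theta|\,(|k_t-k|+|k'-k|+1)$. By (14) and (17), replacing $\theta_g$ with $\lambda_g$ therefore changes $\bar r_g$ by at most $C(Tm/P+\mathbb EK_g)=o(P\Lambda)$.

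Now sum (1) at price $\lambda_g$ over all rounds and use (15). Rounding the panel size has a negligible effect, and we get
$$\begin{aligned}\mathbb EH_g-Th^*\le{}&(1-\lambda_g)(\bar n_g-Tq_g)+T[\rho_g\phi_g(s_g)-\phi_g(q_g)]\\&+(1+C_0\varepsilon+o(1))\,\rho_g\,c_g(\tau_g)\Lambda(s_g).\end{aligned}$$
The middle term vanishes if $\rho_g=1$. Otherwise, by (2) and (4), it equals $\rho_g(1-\rho_g+o(1))\,c_g(\tau_g)\Lambda(s_g)$. So the last two terms sum to at most $(1+C_0\varepsilon+o(1))\mathcal C_g$.

Averaging with weights proportional to $\pi_g/(1-\lambda_g)$ cancels the first terms. By Step 1, $\max_gH_g$ exceeds any average of the $H_g$ by $O(q)=o(\mathcal C)$. This proves (ii).

Finally, sum (19) without squaring and use (16) and (18). If some $\rho_g<1$, then $Tm\sigma_g=O(P\Lambda)$. Hence $N_g\,\mathbb E\sum_t|h_{g,t}-h^*|\le C(T\sqrt m+P\Lambda)$, which completes (iii). $\blacksquare$

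## 7 From few arms to infinitely many

With one group the quota never moves, and the large-pool conditions can be removed.

**Theorem 5 (Bayes regret with many arms).** Consider Bernoulli arms whose means are independent with a continuous positive density $f$ on $[a,b]\subset(0,1)$.

(i) Suppose $m\ge1$ of $N$ arms are played in each round, $N\to\infty$, and $T^{-\alpha}\le m/N\le q_0$ for fixed $\alpha<1/2$ and $q_0<1$. The least expected regret against the best $m$ arms is asymptotic to
$$\tfrac12Nf(\tau)\,\tau(1-\tau)\,\big[\log^2T-4\log^2(N/m)\big],\qquad \tau=Q(m/N).$$
The index rule attains it within a factor $1+C_0\varepsilon+o(1)$ without knowing $f$.

(ii) With one play per round and unlimited arms, the least expected regret against $Tb$ is asymptotic to
$$\sqrt{2b(1-b)\,T\log T\log\log T}.$$

*Proof of (i).* Put $q=m/N$, so that $\Lambda(q)\asymp L^2$.

For the lower bound, let $n_j$ count the plays of arm $j$, and let $\lambda_j$ be the $m$th largest mean among the other arms. Apply (1) at the $m$th largest mean, and again at the $(m+1)$st. This shows that the regret is at least each of
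$$\sum_j\mathbb E[(\lambda_j-e_j)_+n_j]\qquad\text{and}\qquad\sum_j\mathbb E[(e_j-\lambda_j)_+(T-n_j)].$$
We may assume the regret is at most $C_0N\Lambda(q)$.

Choose $j$ uniformly and condition on the other means. The prior mass $s$ above $\lambda_j$ has the $\mathrm{Beta}(m,N-m)$ law. So $\log(s/q)$ is bounded in probability, and $\lambda_j-\tau\to0$ in probability. By Markov's inequality, the conditional value of $M$ is at most $A\Lambda(s)$ with probability at least $1-C_0/A-o(1)$. Since $\Lambda(s)/V(s)\to0$ in probability, (5) gives $B\ge(1-2\varepsilon)c(\tau)\Lambda(q)$ with the same probability bound. Let $A\to\infty$ and $\varepsilon\to0$.

For the upper bound, use Proposition 4 with $P=N$, $k_t=k=m$ and $s=q$. Let $Z$ be the least regularity constant of the pool. By (12), it suffices to show that $\mathbb EZ^4\le C$ and $\mathbb E[Z^4\Sigma]\le CNL$.

Count $a$ and $b$ as the extreme order statistics. The prior mass between order statistics $r$ ranks apart has the $\mathrm{Beta}(r,N+1-r)$ law. If $Z>z$, then on one side of $\theta$ one of two things happens:

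- the gap over some $r\ge1$ ranks exceeds $(zr-1)/N$;
- the gap over some $r\ge z-1$ ranks is below $(r+1)/(zN)$.

For large $z$, binomial tail bounds give these events probabilities at most $\exp(-zr/C)$ and $(C/z)^r$. Summing over $r$ gives $\mathbb P(Z>z)\le C\exp(-z/C)$, so $\mathbb EZ^4\le C$.

Deleting an arm $j$ with $e_j\ne\theta$ leaves $\theta$ at rank $m$ or $m-1$. Moreover $Z\le2Z'$, where $Z'$ is the regularity constant of the reduced pool at that rank. The reduced pool is independent of $e_j$, and $\mathbb E\min(\sqrt T,1/|e_j-y|)\le CL$ for every $y$. Summing over $j$ and the two ranks gives $\mathbb E[Z^4\Sigma]\le CNL$. $\blacksquare$

*Proof of (ii).* Put $\delta=\sqrt{2b(1-b)L\log L/T}=\sigma/f(b)$.

For the lower bound, at most $T$ arms can be used. Apply (6) to each with $s=(1-\varepsilon)\sigma$ and $\lambda=Q(s)$. By (4),
$$\mathbb E[(e_j-\lambda)n_j]=V(s)-M-B\le0 .$$
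So the regret is at least $T(b-\lambda)\sim(1-\varepsilon)T\delta$.

For the upper bound, take $\lambda=b-\delta$ and index parameter $s=\delta$. Play the current arm while $U(T,n)\ge\lambda$, and otherwise draw a new one. By Lemma 6(a), an arm with $e\ge\lambda$ is never dropped, with probability $1-o(1)$. The number of draws up to the first such retained arm is therefore geometric, with mean $(1+o(1))/(f(b)\delta)$.

Let $X\le T$ be the number of plays a fresh arm would receive given $T$ rounds. Lemma 6(b) and (3) give
$$\mathbb E[(\lambda-e)_+X]\le(1+C_0\varepsilon+o(1))\,c(b)\Lambda(\delta),$$
$$\mathbb E[X\mathbf 1\{e<\lambda\}]\le C\int_0^1\min(T,x^{-2}\log L)\,dx\le C\sqrt{T\log L}.$$
By Wald's identity, arms below $\lambda$ occupy $O(T/\sqrt L)$ rounds in expectation. Each such round costs $(\lambda-e)+\delta$, for a total of at most $(1+C_0\varepsilon+o(1))T\delta/2$.

The first arm above $\lambda$ has expected gap $(1+o(1))\delta/2$ from $b$, and it is retained with probability $1-o(1)$. Every arm above $\lambda$ has gap at most $\delta$. So the remaining rounds cost at most $(1+o(1))T\delta/2$. Adding the two costs and letting $\varepsilon\to0$ finishes the proof. $\blacksquare$

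## 8 Discussion and limitations

The formulas are leading-order limits with slowly vanishing errors, and they should not be read as numerical predictions at $T=250$. We analyze a new router on randomly drawn pools. The rate of the original plug-in learner on a fixed pool is not settled here.

Propensities are stationary, every contact produces feedback, and receivers share no features beyond group membership. The scarcity formulas use a density that is positive at its upper endpoint, and we do not treat thinner tails. For several groups, the upper bound requires the large-pool conditions of Theorem 1. In the panel phase it also uses distributional knowledge to size the panels.

Within these limits, the cost of learning is determined to leading order. It can be met while realized burden stays balanced throughout, and the groups that are costlier to learn pay the difference in exposure.

## Ethics statement

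No human data were used. The model applies only to people whom it is permissible to contact. That a panel minimizes burden does not make excluding everyone else just.

## AI usage disclosure

This paper, including its proofs, was produced by an AI system. The proofs have not been refereed or machine-checked.

## References

- Agrawal, S. and Devanur, N. (2014). Bandits with concave rewards and convex knapsacks. *EC*.
- Anantharam, V., Varaiya, P. and Walrand, J. (1987). Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control*.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Baek, J. and Farias, V. (2021). Fair exploration via axiomatic bargaining. arXiv:2106.02553.
- Bayati, M., Hamidi, N., Johari, R. and Khosravi, K. (2020). Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *NeurIPS*.
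- Berry, D., Chen, R., Zame, A., Heath, D. and Shepp, L. (1997). Bandit problems with infinitely many arms. *Annals of Statistics*.
- Blanchard, M. and Goyal, V. (2025). Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313.
- Blum, A. and Lykouris, T. (2020). Advancing subgroup fairness via sleeping experts. *ITCS*.
- Bonald, T. and Proutière, A. (2013). Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NeurIPS*.
- Brown, D. and Smith, J. (2020). Index policies and performance bounds for dynamic selection problems. *Management Science*.
- Even-Dar, E., Mannor, S. and Mansour, Y. (2010). Learning with global cost in stochastic environments. *COLT*.
- Farrell, R. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*.
- Garivier, A. and Cappé, O. (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.
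- Kaufmann, E. (2018). On Bayesian index policies for sequential resource allocation. *Annals of Statistics*.
- Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- Lattimore, T. (2018). Refining the confidence level for optimistic bandit strategies. *JMLR*.
- Leshchikova, D., Kuskova, V., Zaytsev, D. and Klimov, V. (2026). Signed exposure: Fair routing of algorithmic attention when attention can harm. arXiv:2609.29513.
- Raghavan, M., Slivkins, A., Vaughan, J. W. and Wu, Z. S. (2018). The externalities of exploration and how data diversity helps exploitation. *COLT*.
- Tijdeman, R. (1980). The chairman assignment problem. *Discrete Mathematics*.
- Wang, Y., Audibert, J.-Y. and Munos, R. (2008). Algorithms for infinitely many-armed bandits. *NeurIPS*.
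- Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*.
- Zelen, M. (1969). Play the winner rule and the controlled clinical trial. *JASA*.

## Appendix A. Estimates for the index

Draw each receiver's responses in advance, so that $U(t,n)$ is defined for all $t$ and $n$. It is nondecreasing in $t$. Let $X(t,y)$ count the values $0\le n<T$ with $U(t,n)\ge y$. This bounds the number of contacts made up to time $t$ at an index of at least $y$.

**Lemma 6.** Let $e\in[a,b]$ and $\kappa=L^{-\varepsilon/4}$. For large $T$, the following hold.

(a) The probabilities $p_t(u)=\mathbb P(\min_{n\le T}U(t,n)<e-u)$ satisfy $p_t(0)\le\kappa$ and $\sum_tp_t(u)\le\kappa(u^{-2}+Ls^{-2})$.

(b) For $0<u\le1-e$,
$$X(t,e+u)\le\frac{(1+\varepsilon)\log(L+t\min(u,s)^2)}{d(e+\varepsilon u,e+u)}+\xi,\qquad\|\xi\|_2\le Cu^{-2}.$$
In particular, $\|X(t,e+u)\|_2\le Cu^{-2}\log(L+tu^2)$.

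(c) Call the receiver *typical* if $|\hat e_n-e|\le2\sqrt{(\log L)/n}$ for all $1\le n\le T$. This has probability at least $1-L^{-2}$. A typical receiver has $U(t,n)\le e+C\sqrt{L/n}$ for $t\le T$. If also $e+u/4\le y\le b$, $n\ge\sqrt L/u^2$ and $U(t,n)\ge y$, then $U(t',n')\ge y-u/4$ for all $t'\ge t/2$ and $n'\le n$.

*Proof.* We use the maximal Chernoff inequality. On either side of $e$, the probability that $d(\hat e_n,e)\ge x$ for some $n\ge n_0$ is at most $\exp(-n_0x)$.

(a) If $U(t,n)<e-u$, then $\hat e_n<e-u$ and
$$d(\hat e_n,e)\ge d(\hat e_n,e-u)+d(e-u,e)\ge\Gamma(t,n)/n+2u^2.$$
Split $[1,T]$ into $O(L)$ blocks $[n_i,n_{i+1})$ with ratio $(1+\varepsilon)/(1+\varepsilon/2)$. Block $i$ contributes at most
$$\Big(L+\frac t{n_{i+1}+s^{-2}}\Big)^{-1-\varepsilon/2}\exp(-2n_iu^2).$$
Summing over blocks gives $p_t(0)\le CL^{-\varepsilon/2}$. Summing first over $t$ gives $CL^{-\varepsilon/2}(n_{i+1}+s^{-2})\exp(-2n_iu^2)$. These terms sum over $i$ to at most $CL^{-\varepsilon/2}(u^{-2}+Ls^{-2})$.

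(b) Let $\xi'$ be the last $n$ with $\hat e_n>e+\varepsilon u$, or zero if there is none. The maximal inequality gives $\|\xi'\|_2\le Cu^{-2}$. If $n$ exceeds $\xi'$, $u^{-2}$ and the displayed fraction, then $n\,d(\hat e_n,e+u)>\Gamma(t,n)$, so $U(t,n)<e+u$. Take $\xi=1+u^{-2}+\xi'$.

(c) Each dyadic block of $n$ violates typicality with probability at most $2L^{-4}$. The upper bound on $U$ follows from Pinsker's inequality.

For the last claim, put $\psi(x,y)=\sqrt{d(x,y)}\,\mathbf 1\{x\le y\}$. Then $U(t,n)\ge y$ exactly when $\sqrt n\,\psi(\hat e_n,y)\le\sqrt{\Gamma(t,n)}$. For $y\in[a,b]$, the function $\psi(\cdot,y)$ is uniformly bounded on $[0,1]$ and uniformly Lipschitz on $[a/2,1]$. Hence $|\psi(x,y)-\psi(e,y)|\le C|x-e|$ for all $x$. Also $\partial_y\psi(e,y)\ge1/C$ for $e<y\le b$. For a typical receiver, therefore,
$$\sqrt{n'}\,\psi(\hat e_{n'},y-u/4)\le\sqrt n\,\psi(\hat e_n,y)-\frac{u\sqrt n}C+C\sqrt{\log L}\le\sqrt{\Gamma(t,n)}-1.$$
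The claim follows because $\Gamma(t',n')\ge\Gamma(t,n)-1$. $\blacksquare$

## Appendix B. Proof of Proposition 4

Let $\underline U_t$ be the smallest selected index in round $t$, with $\underline U_t=\infty$ if $k_t=0$. Receivers with $\Delta_j\le4/(\varepsilon\sqrt T)$ cost at most $C\Sigma$ in total, so we bound only the costs of the others.

Regularity has three consequences. First, $b-\theta\le Zs$, because $\nu_+\le k\le Ps$. Second, summing over dyadic distances gives, for $w\ge T^{-1/2}$,
$$\sum_j(w+\Delta_j)^{-2}\le CZ(1+Pw)/w^2.\tag{21}$$
Third, over the receivers that remain,
$$\sum_j\Delta_j\,\mathbf 1\{P\Delta_j\le CZ|k_t-k|\}\le C'Z^3(k_t-k)^2/P.\tag{22}$$
Indeed, the sum has $O(Z^2|k_t-k|)$ nonzero terms, each of size $O(Z|k_t-k|/P)$.

**Contacts below the threshold.** Fix $j$ with $e_j<\theta$, and put $u=\varepsilon\Delta_j$. At most $X_j(T,\theta-u)$ contacts with $j$ occur at an index of at least $\theta-u$. The integral formula for $d$ gives $d(e_j+u,\theta-u)\ge(1-C_0\varepsilon)\,d(e_j,\theta)$. So by Lemma 6(b), these contacts contribute the leading sum of the proposition, plus $C\Sigma$.

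Any other contact with $j$ has $\underline U_t<\theta-u$, so fewer than $k_t$ indices reach $\theta-u$. Put $\nu=\nu_-(u/2)$. The set $I=\{i:e_i\ge\theta-u/2\}$ has $k-1+\nu$ members. Let $Y_t$ count those with $\min_nU_i(t,n)<\theta-u$. Then $Y_t\ge\nu-(k_t-k)$, so either $k_t-k>\nu/2$ or $Y_t\ge\nu/2$.

By regularity and (22), the first alternative costs at most $CZ^3K$ in total.

For the second, note that $e_i-\theta+u\ge(u+\Delta_i)/3$ on $I$. Lemma 6(a) and (21) give
$$\frac2\nu\sum_t\mathbb EY_t\le CZ^2u^{-2}+CLs^{-2}(1+k/\nu).$$
When $\nu<k$, use Markov's inequality. When $\nu\ge k$, we can do better, since $Y_t$ is a sum of at most $2\nu$ independent indicators, each of mean at most $\kappa$. Condition on one indicator being 1, and apply an exponential moment bound to the rest. This gives
$$\mathbb P(Y_t\ge\nu/2)\le\frac2\nu\,\mathbb E\big[Y_t\mathbf 1\{Y_t\ge\nu/2\}\big]\le\frac C\nu\exp(-\nu/4)\,\mathbb EY_t.$$
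In both cases,
$$\sum_t\mathbb P(Y_t\ge\nu/2)\le CZ^2u^{-2}+CLs^{-2}\min\{k/\nu,(k/\nu)^3\}.$$

Multiply by $\Delta_j$ and sum over $j$. The first term contributes $CZ^2\Sigma$. Since $k/\nu\le CZs/\Delta_j$, the second contributes at most
$$CZ^3Ls\sum_j(s+\Delta_j)^{-2}\le CZ^4PL,$$
by (21) and $Ps\ge1$.

**Missed contacts above the threshold.** Fix $i$ with $e_i>\theta$, and put $u=\Delta_i/2$. If $i$ is skipped, then either its index is below $e_i-u$, or $\underline U_t\ge\theta+u$. By Lemma 6(a), the first alternative costs at most
$$C\Sigma_++k\,(Zs)\,Ls^{-2}\le C\Sigma_++ZPL$$
in total.

Let $R$ count the rounds with $\underline U_t\ge\theta+u$. Put $\nu=\nu_+(u/2)$, and let $R_0$ count the rounds with $k-k_t>\nu/2$. We claim that
$$\mathbb ER\le2\,\mathbb ER_0+CZ^4L^{3/4}/u^2.\tag{23}$$
Multiplying by $\Delta_i$, summing over $i$ and using (22) then bounds the remaining cost by $CZ^4(\mathbb EK+L^{3/4}\Sigma_+)$, which finishes the proof.

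To prove (23), let $I=\{j:e_j\le\theta+u/2\}$. Outside the $R_0$ exceptional rounds, at least $\nu/2$ members of $I$ are selected. So the number $R'\ge R$ of rounds with $\underline U_t\ge\theta+3u/4$ satisfies
$$R'\le R_0+\bar X,\qquad \bar X=\frac2\nu\sum_{j\in I}X_j(T,\theta+3u/4).$$
On $I$ we have $\theta+3u/4-e_j\ge(u+\Delta_j)/6$. Lemma 6(b) and (21) give $\|\bar X\|_2\le CZ^2L/u^2$.

*Suppose $R'>L^3/u^2$.* Either $\bar X\le R_0$, or $\bar X>\max\{R_0,\,L^3/(2u^2)\}$. In both cases $R\le2R_0+4u^2\bar X^2/L^3$. The last term has expectation at most $CZ^4/u^2$.

*Suppose $R'\le L^3/u^2$.* Consider a contact with a typical $j\in I$ at an index of at least $\theta+u$, at time $t$, after $n$ earlier contacts. We show that $t\le L^4/u^2$ or $n<\sqrt L/u^2$.

If neither holds, Lemma 6(c) shows that the index of $j$ was at least $\theta+3u/4$ throughout $[t/2,t)$. So $j$ was selected in all but $R'$ of those rounds, and $n\ge L^4/(4u^2)$. But then its index is at most $e_j+C\sqrt{L/n}<\theta+u$, a contradiction.

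The number of contacts with any $j\in I$ at an index of at least $\theta+u$ is therefore at most
$$X_j\big(\min(T,L^4/u^2),\,\theta+u\big)+\min\big\{\lceil\sqrt L/u^2\rceil,\ X_j(T,\theta+u)\big\}+X_j(T,\theta+u)\,\mathbf 1\{j\text{ is not typical}\}.$$
By Lemma 6(b), and Cauchy–Schwarz for the last term, this has expectation at most
$$C\min\Big\{\frac{\sqrt L}{u^2},\ \frac L{(u+\Delta_j)^2}\Big\}\le\frac{CL}{(L^{1/4}u+\Delta_j)^2}.$$
By (21), these expectations sum to at most $CZL^{3/4}(1+Pu)/u^2$. Every nonexceptional round counted by $R$ contains at least $\nu/2\ge(1+Pu)/(4Z)$ such contacts. Together with the previous case, this proves (23). $\blacksquare$
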